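# On the cost of finite families of equilibrium problems in a split equality algorithm, and a renorming theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the running time of the split equality algorithm of Mewomo and Ogbuisi depends on the number $N$ of equilibrium problems in each family. For anchoring weights $O(1/n)$, normalized data and a fixed residual tolerance, the worst-case number of iterations in $p$-uniformly convex and uniformly smooth spaces is $O(N^{p-1})$. This order is attained by a norm on the plane. In $L_p$ the order is $N$, which is the least possible in dimension at least two. Our main theorem shows that if the unit sphere embeds uniformly into a Hilbert space, then an arbitrarily small change of the norm gives the order $N$, while preserving $p$-uniform convexity and the order of smoothness. On its unit sphere the new norm satisfies $\|x+y\|\le 2-\|Mx-My\|^2$, where $M$ is a uniform embedding into a Hilbert space.

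*AMS Mathematics Subject Classification (2020):* 47J25; 46B03; 46B80; 65K15.

*Key words and phrases:* split equality problem; generalized mixed equilibrium problem; Bregman distance; iteration complexity; renorming; Mazur map.

## 1. Introduction

Let $2\le p<\infty$ and $\frac1p+\frac1q=1$. Throughout, $E,E_1,E_2,E_3$ are real Banach spaces which are $p$-uniformly convex and uniformly smooth. In each of them, $J$ denotes the derivative of $f=\frac1p\|\cdot\|^p$, and
$$\Delta_p(x,y)=f(y)-f(x)-\langle Jx,y-x\rangle$$
is the Bregman distance. The closed unit ball and the unit sphere of $E$ are $B_E$ and $S_E$.

Let $C\subset E$ be nonempty, closed and convex. Consider a monotone equilibrium bifunction $g$ on $C$ (see [4]), a continuous monotone map $\Phi:C\to E^*$, and a proper lower semicontinuous convex function $\varphi:C\to\mathbb R\cup\{+\infty\}$. Put
$$G(x,y)=g(x,y)+\langle\Phi x,y-x\rangle+\varphi(y)-\varphi(x).$$
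The *generalized mixed equilibrium problem* asks for $z\in\operatorname{dom}\varphi$ with $G(z,\cdot)\ge0$ on $C$. Its *resolvent* $R:E\to\operatorname{dom}\varphi$ (see [12, 18]) is determined by
$$G(Rx,y)+\langle JRx-Jx,y-Rx\rangle\ge0,\qquad y\in C. \tag{1.1}$$

Take two finite families of such problems, on $C\subset E_1$ and $Q\subset E_2$, with resolvents $R_1,\dots,R_{N_1}$ and $R'_1,\dots,R'_{N_2}$. Let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators, and let $T:C\to C$ and $S:Q\to Q$ be left Bregman strongly nonexpansive. Denote by $\Omega$ the set of pairs $(\bar x,\bar y)\in F(T)\times F(S)$ which solve the respective families and satisfy $A\bar x=B\bar y$. Mewomo and Ogbuisi [12] proposed the iteration
$$\begin{cases}
\mu_n=J^{-1}[Jx_n-t_nA^*J(Ax_n-By_n)], & u_n=R_{N_1}\cdots R_1\mu_n,\\
\nu_n=J^{-1}[Jy_n+t_nB^*J(Ax_n-By_n)], & v_n=R'_{N_2}\cdots R'_1\nu_n,\\
x_{n+1}=J^{-1}[\alpha_nJu+\beta_nJu_n+\gamma_nJTu_n],\\
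y_{n+1}=J^{-1}[\alpha_nJv+\beta_nJv_n+\gamma_nJSv_n],
\end{cases}\tag{1.2}$$
with positive weights satisfying $\alpha_n+\beta_n+\gamma_n=1$. They stated the following result, whose proof also takes the asymptotic fixed points of $T$ and $S$ to be fixed points.

**Theorem 1.1** ([12]). *Suppose that $\Omega\ne\emptyset$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose also that $\beta_n,\gamma_n,t_n$ are bounded away from zero and that $\sup t_n$ is sufficiently small. Then $(x_n,y_n)$ converges strongly to a point of $\Omega$.*

We ask what a large family costs: **how many iterations does (1.2) need when each family has up to $N$ members?**

A sweep $z_i=R_iz_{i-1}$ lowers the Bregman distance to a solution by at least $\sum_i\Delta_p(z_{i-1},z_i)$. We must therefore find how small this sum can be for a chain of $N$ steps with distant endpoints. In Hilbert space, with $p=2$, it is at least $\|z_0-z_N\|^2/(2N)$. This underlies the known estimates for products of strongly quasi-nonexpansive maps [5]. The order $1/N$ is also classical for smooth nondegenerate potentials in finite dimension [13].

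In Banach spaces, compositions of Bregman strongly nonexpansive maps were studied in [10], general quantitative bounds were obtained in [15], and rates for projections onto subspaces appear in [2]. The optimal estimates for a single step [19, 20] give the lower bound $N^{1-p}$ for the sum. To our knowledge, the true dependence on $N$ has not been determined.

For $\alpha_n=O(1/n)$, normalized data and a fixed tolerance, we obtain the following answers.

* The number of iterations is $O(N^{p-1})$. It is $O(N^{\min\{p,s'\}-1})$ if $E_1$ and $E_2$ are $s$-uniformly smooth, where $s'=s/(s-1)$. Both bounds are attained in dimension two (Theorems 3.1 and 3.2).
* In $L_p$ the order is $N$. No space of dimension at least two has a smaller order.
* If $S_E$ embeds uniformly into a Hilbert space, then norms arbitrarily close to the given one achieve the order $N$ (Theorem 3.4 and Corollary 3.5).

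Among the spaces considered here, the last hypothesis holds for separable Banach lattices [7, 14], for noncommutative $L_p$-spaces [17], and for their subspaces and isomorphic copies; see also [3, Chapter 9]. The conclusion cannot be reached by improving the modulus of convexity. For example, $\ell_p$ has no equivalent $2$-uniformly convex norm when $p>2$.

The proof of the renorming theorem combines two known ideas. One is smoothing by the resolvent of a Markov chain, as in Ball's work on Markov cotype [1]. The other is Pisier's construction of convex functions from martingale inequalities [16]. A scalar precursor of our Lemma 3.3 is the approximation theorem of Cepedello Boiso [6].

## 2. Preliminaries

The letters $c$ and $K$ denote positive constants which may change from line to line. A *uniform embedding* is a uniformly continuous injection with uniformly continuous inverse. For a convex function $h$, write
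$$[h](x,y)=h(x)+h(y)-2h\Big(\frac{x+y}2\Big).$$

The map $J$ is uniformly continuous on bounded sets, and for some $\tau>0$ (see [12, 20]),
$$\tau\|x-y\|^p\le\Delta_p(x,y)\le\langle Jx-Jy,x-y\rangle. \tag{2.1}$$
Applying this at the midpoint gives $[f](x,y)\ge c\|x-y\|^p$. In $E_1^*$ we have
$$\|\xi+\zeta\|^q\le\|\xi\|^q+q\langle\zeta,J^{-1}\xi\rangle+C_q\|\zeta\|^q, \tag{2.2}$$
and the same holds in $E_2^*$ with a constant $D_q$.

The identity $\Delta_p(x,z)=\Delta_p(x,w)+\Delta_p(w,z)+\langle Jw-Jx,z-w\rangle$ shows that, for a convex combination $Jw=\sum\lambda_iJw_i$,
$$\Delta_p(w,z)=\sum\lambda_i\Delta_p(w_i,z)-\sum\lambda_i\Delta_p(w_i,w). \tag{2.3}$$
The same identity, (1.1), (2.1) and the monotonicity of $G$ give
$$\Delta_p(x,Rx)+\Delta_p(Rx,z)\le\Delta_p(x,z),\qquad \tau\|Rx-Ry\|^{p-1}\le\|Jx-Jy\|, \tag{2.4}$$
where $z$ is any solution of the equilibrium problem. About $T$ we use only that $\Delta_p(Tx,z)\le\Delta_p(x,z)$ for $z\in F(T)$, and likewise for $S$.

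Let $\rho_E$ be the modulus of smoothness. For $1<s\le2$, the space is *$s$-uniformly smooth* if $\rho_E(t)\le Kt^s$. When $\dim E\ge2$, we have $\rho_E(t)\ge\sqrt{1+t^2}-1$, and $\rho_E(\lambda t)\le K\lambda^2\rho_E(t)$ for $\lambda\ge1$ [9, Section 1.e]. Taylor's formula for $t^p/p$ then yields
$$[f](x+d,x-d)\le2\|x\|^p\rho_E\Big(\frac{\|d\|}{\|x\|}\Big)+K\|d\|^2\le K\rho_E(\|d\|),\qquad x,d\in B_E, \tag{2.5}$$
where the first term is read as zero if $x=0$.

We fix the spaces and the parameters of (1.2), and assume that
$$0<\alpha_n\le\frac{\bar\alpha}{n+1},\qquad \beta_n,\gamma_n\ge a>0,\qquad 0<t\le t_n\le\bar t<\Big(\frac q{C_q+D_q}\Big)^{1/(q-1)}. \tag{2.6}$$

**Definition 2.1.** A problem is *normalized* if $A,B,x_0,y_0,u,v$ and both components of some point of $\Omega$ have norm at most one. The *residual* $\operatorname{res}_n$ is the largest of the numbers
$$\|Ax_n-By_n\|,\quad\|x_n-R_ix_n\|,\quad\|y_n-R'_jy_n\|,\quad\|u_n-Tu_n\|,\quad\|v_n-Sv_n\|.$$
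For $0<\varepsilon<1$, let $n_\varepsilon(N)$ be the supremum of $\min\{n:\operatorname{res}_n\le\varepsilon\}$ over normalized problems with $N_1,N_2\le N$.

The symbols $O$ and $\asymp$ refer to $N\to\infty$. Their constants may depend on the spaces, the parameters and $\varepsilon$.

**Definition 2.2.** The *cost* of a chain $z_0,\dots,z_N$ is $\sum_{i=1}^N\Delta_p(z_{i-1},z_i)$. Let $\kappa_N(\varepsilon)$ be the infimum of the costs of chains in $B_E$ with $\|z_0-z_N\|\ge\varepsilon$. The space has *chain type $r$* if
$$\inf_NN^{r-1}\kappa_N(\varepsilon)>0\qquad\text{for every }\varepsilon>0.$$
By homogeneity, $B_E$ may be replaced by any ball centred at zero.

**Definition 2.3.** A *Mazur map* for the norm of $E$ is a uniform embedding $M$ of $S_E$ into a Hilbert space such that
$$\|Mx-My\|^2\le2-\|x+y\|,\qquad x,y\in S_E. \tag{2.7}$$
The right side is at most $\|x-y\|$, so (2.7) itself implies that $M$ is bounded and uniformly continuous.

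**Lemma 2.4.**

*(a) The space $E$ has chain type $p$.*

*(b) If $E=L_p(\mu)$, or if the norm of $E$ has a Mazur map, then $E$ has chain type $2$.*

*(c) If $E$ is $s$-uniformly smooth, then it has chain type $s'$.*

*Proof.* (a) By (2.1) and Hölder's inequality, the cost is at least $\tau N^{1-p}\|z_0-z_N\|^p$.

(b) We use the well-known scalar inequality
$$\tfrac1q|\lambda|^p-|\lambda|^{p-2}\lambda\lambda'+\tfrac1p|\lambda'|^p\ge c\big(|\lambda|^{p/2}\operatorname{sgn}\lambda-|\lambda'|^{p/2}\operatorname{sgn}\lambda'\big)^2. \tag{2.8}$$
It follows from homogeneity and compactness, since the ratio of the two sides has a positive limit at $\lambda=\lambda'\ne0$.

By the Cauchy–Schwarz inequality, it suffices to find a uniform embedding $\widetilde M$ of $B_E$ into a Hilbert space with $\Delta_p(x,y)\ge c\|\widetilde Mx-\widetilde My\|^2$. In $L_p(\mu)$, integrating (2.8) shows that the classical Mazur map $|x|^{p/2}\operatorname{sgn}x$ will do.

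In the other case, write $\hat x=x/\|x\|$ and put $\widetilde Mx=\|x\|^{p/2}(1,M\hat x)$, with $\widetilde M0=0$. This is a uniform embedding of $B_E$. For nonzero $x,y$,
$$\Delta_p(x,y)=\Big(\tfrac1q\|x\|^p-\|x\|^{p-1}\|y\|+\tfrac1p\|y\|^p\Big)+\|x\|^{p-1}\|y\|\big(1-\langle J\hat x,\hat y\rangle\big).$$
Since $1-\langle J\hat x,\hat y\rangle\ge2-\|\hat x+\hat y\|$, this is at least
$$c\big(\|x\|^{p/2}-\|y\|^{p/2}\big)^2+\min\{\|x\|,\|y\|\}^p\|M\hat x-M\hat y\|^2.$$
As $M$ is bounded, the required inequality follows.

(c) By (b) we may assume $\dim E\ge2$. For $x,y,d\in B_E$, convexity and (2.5) give
$$f(x)+\langle Jx,y+d-x\rangle\le f(y+d)\le f(y)+\langle Jy,d\rangle+K\|d\|^s,$$
with $K\ge1$. Hence $\Delta_p(x,y)\ge\langle Jx-Jy,d\rangle-K\|d\|^s$. Choose $d$ in the direction norming $Jx-Jy$, with $\|d\|^{s-1}=\|Jx-Jy\|/(2K)$. This gives $\Delta_p(x,y)\ge c\|Jx-Jy\|^{s'}$. The cost of a chain is therefore at least $cN^{1-s'}\|Jz_0-Jz_N\|^{s'}$, and $\|Jz_0-Jz_N\|\ge\tau\|z_0-z_N\|^{p-1}$ by (2.1). □

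**Lemma 2.5** (Fan [8]). *Let $\mathcal K$ be a compact convex subset of a Hausdorff locally convex space. Let $\mathcal F$ be a convex set of real-valued lower semicontinuous convex functions on $\mathcal K$. If each member of $\mathcal F$ is at most $1$ somewhere, then all members are at most $1$ at a common point.*

## 3. Main Results

**Theorem 3.1.** *Assume (2.6), and let $0<\varepsilon<1$.*

*(a) If $E_1$ and $E_2$ have chain type $r\ge2$, then $n_\varepsilon(N)=O(N^{r-1})$.*

*(b) Suppose that $S_{E_1}$ contains a closed chain $z_0,\dots,z_N=z_0$ which passes through $-z_0$ and has cost $\sigma<1$. Then $n_\varepsilon(N)\ge(1-\varepsilon)/\sigma$.*

*(c) If $\dim E_1\ge2$, then $n_\varepsilon(N)\ge cN$ for all large $N$.*

*Proof.* (a) Take $(\bar x,\bar y)\in\Omega$ as in Definition 2.1, and put $e_n=\Delta_p(x_n,\bar x)+\Delta_p(y_n,\bar y)$. From (2.2) and $A\bar x=B\bar y$ we obtain, as in [12],
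$$\Delta_p(\mu_n,\bar x)+\Delta_p(\nu_n,\bar y)\le e_n-\Big(t_n-\frac{C_q+D_q}q\,t_n^q\Big)\|Ax_n-By_n\|^p.$$
By (2.6), the coefficient in parentheses is bounded away from zero.

Let $\Sigma_n$ be the total cost of the two chains $\mu_n,R_1\mu_n,\dots,u_n$ and $\nu_n,R'_1\nu_n,\dots,v_n$. Set
$$d_n=\|Ax_n-By_n\|^p+\Sigma_n+\|u_n-Tu_n\|^p+\|v_n-Sv_n\|^p.$$
Apply (2.4) along both chains and (2.3) to the last two lines of (1.2). By (2.1),
$$\Delta_p(u_n,x_{n+1})+\Delta_p(Tu_n,x_{n+1})\ge c\|u_n-Tu_n\|^p,$$
and likewise for $v_n$. Since $\Delta_p\le2$ on the unit ball, we get
$$e_{n+1}\le(1-\alpha_n)e_n+4\alpha_n-cd_n.$$
Thus $e_n\le4$, and both chains stay in a ball whose radius depends only on the spaces. Summing over $m\le n<2m$ gives an index $n<2m$ with $d_n\le K/m$.

Fix $0<\delta\le\varepsilon$. Chain type $r$ applies to every initial segment of either chain, because points may be repeated. Take $m=\lceil K_\delta N^{r-1}\rceil$ with $K_\delta$ large. Then, at the index $n$, each chain stays within $\delta$ of its first point, and the three norms occurring in $d_n$ are at most $\delta$. Also $\|x_n-\mu_n\|\le K\delta$ by (2.1). Writing $z_i=R_i\cdots R_1\mu_n$, we obtain from (2.4)
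$$\|x_n-R_ix_n\|\le\|x_n-z_i\|+\big(\tau^{-1}\|Jz_{i-1}-Jx_n\|\big)^{1/(p-1)}.$$
By the uniform continuity of $J$, this is at most $\varepsilon$ for a choice of $\delta$ independent of $N$ and of the problem. The same holds for $y_n$.

(b) Take $C=E_1$, $A=0$, $B=0$, $T=I$ and $x_0=u=z_0$. In the second space take trivial data and $y_0=v=0$. In the $i$th problem let $g=0$ and $\Phi=0$, and let $\varphi$ be the indicator function of the ray $\mathbb R_+z_i$. Then $(0,0)\in\Omega$ and
$$R_ix=\langle Jx,z_i\rangle_+^{1/(p-1)}z_i.$$
For unit vectors, $\langle Jz,z'\rangle=1-\Delta_p(z,z')$. Consequently $Jx_n=\lambda_nJz_0$, where $\lambda_0=1$ and
$$\lambda_{n+1}=\alpha_n+(1-\alpha_n)\theta\lambda_n,\qquad\theta=\prod_{i=1}^N\big(1-\Delta_p(z_{i-1},z_i)\big)\ge1-\sigma. \tag{3.1}$$
It follows that $1\ge\lambda_n\ge\theta^n\ge1-n\sigma$. The resolvent belonging to $-z_0$ sends $x_n$ to zero. Hence $\operatorname{res}_n\ge\|x_n\|\ge\lambda_n\ge1-n\sigma$.

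(c) The Bregman distance on a subspace depends only on the restricted norm, so we may work in a plane. Go once around its unit circle, through $z_0$ and $-z_0$, in $N$ steps of length at most $K/N$. The functionals $Jz_i$ go once around the dual unit circle, which has finite length. By (2.1), the cost is at most $\frac KN\sum\|Jz_i-Jz_{i-1}\|=O(1/N)$. Now apply (b). □

The next theorem shows that the exponents in Lemma 2.4(a) and (c) are sharp.

**Theorem 3.2.** *Let $2<r\le p$ and $r'=r/(r-1)$. There is a two-dimensional space $Z_r$ which is $r$-uniformly convex and $r'$-uniformly smooth, and whose unit circle contains closed chains of $N$ steps through antipodal points with cost $O(N^{1-r})$. In particular, under (2.6), $n_\varepsilon(N)\asymp N^{r-1}$ for $E_1=E_2=Z_r$ and $0<\varepsilon<1$.*

*Proof.* **Step 1: a colouring of the line.** Choose an integer $b\ge2$ such that
$$\sum_{j\ge1}\big(2b^{-j(r-2)}+4b^{-j(r-1)}\big)\le\tfrac12, \tag{3.2}$$
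and put $\ell_k=b^{-k(r-1)}$. Start with a white line. At stage $k=1,2,\dots$, in each cell $[ib^{-k},(i+1)b^{-k})$, paint the initial piece of length $\ell_k$ black and the next piece of length $\ell_k$ white.

Stage $k$ paints the fraction $2b^{-k(r-2)}$ of each cell, so almost every point has a final colour. Let $X$ and $Y$ be Lebesgue measure restricted to the black set and the white set, respectively. Both have period one.

Within a piece painted at stage $k$, stage $j>k$ repaints a set of measure at most $2\ell_j(\ell_kb^j+2)$. By (3.2), these amounts sum to at most $\ell_k/2$. Every interval $I$ with $0<|I|\le1$ contains a cell of length at least $|I|/(2b)$. Therefore
$$\min\{X(I),Y(I)\}\ge c|I|^{r-1}. \tag{3.3}$$

Now cut $[0,2]$ at the endpoints of all cells and pieces of stages $1,\dots,k$. This gives a partition $\mathcal P_k$ into at most $12b^k$ intervals. Each has length at most $b^{-k}$ and has a single colour after stage $k$. Hence
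$$\sum_{I\in\mathcal P_k}X(I)Y(I)\le b^{-k}\sum_{I\in\mathcal P_k}\min\{X(I),Y(I)\}\le b^{-k}\sum_{j>k}4b^{-j(r-2)}\le b^{-k(r-1)}. \tag{3.4}$$

**Step 2: the norm.** We draw a curve which advances on the black set and turns on the white set:
$$\vartheta(t)=\frac{\pi}{Y([0,1])}\int_0^tdY,\qquad\Gamma(t)=\int_0^te^{i\vartheta}\,dX-\frac12\int_0^1e^{i\vartheta}\,dX.$$
Then $\Gamma(t+1)=-\Gamma(t)$. The measure $X$ is arc length. By (3.3), the tangent angle $\vartheta$ is a continuous, strictly increasing function of arc length, and it increases by $2\pi$ on $[0,2]$. Thus $\Gamma$ is the unit circle of a smooth, strictly convex space $Z_r$.

Let $x=\Gamma(t)$ and $y=\Gamma(t')$, and let $I$ be the interval between $t$ and $t'$, where $|I|\le1$. The length $X(I)$ is comparable to $\|x-y\|$. If $\mathbf n(x)$ is the Euclidean outer unit normal, then $Jx=\mathbf n(x)/\langle\mathbf n(x),x\rangle$, and
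$$\Delta_p(x,y)=\frac1{\langle\mathbf n(x),x\rangle}\int_I\sin|\vartheta-\vartheta(t)|\,dX\le KX(I)Y(I). \tag{3.5}$$

Suppose that the turning along $I$ is at most $\pi/2$, and split $I$ into two parts of equal $X$-measure. On the part farther from $t$, (3.3) gives $|\vartheta-\vartheta(t)|\ge cX(I)^{r-1}$. Therefore $\Delta_p(x,y)\ge c\|x-y\|^r$. By compactness this extends to all pairs of unit vectors. Taking a unit vector $z$ with $x+y=\|x+y\|z$, we obtain
$$2-\|x+y\|=\Delta_p(z,x)+\Delta_p(z,y)\ge c\|x-y\|^r.$$
So $Z_r$ is $r$-uniformly convex, and hence also $p$-uniformly convex.

Again by (3.3), $Y(I)\le|I|\le KX(I)^{1/(r-1)}$. Thus $\mathbf n$, and with it $J$, is Hölder continuous of order $r'-1$ on the unit circle. So $Z_r$ is $r'$-uniformly smooth.

**Step 3: the chains.** Take the largest $k$ with $12b^k\le N$. Use the images under $\Gamma$ of the endpoints of $\mathcal P_k$, repeating points if necessary. This closed chain contains $\Gamma(0)$ and $\Gamma(1)=-\Gamma(0)$. Its cost is $O(N^{1-r})$ by (3.4) and (3.5). The last assertion follows from Theorem 3.1 and Lemma 2.4(c). □

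We now show how to remove this loss by changing the norm. The following approximation lemma is the main step.

**Lemma 3.3.** *Let $H$ be a Hilbert space, let $\psi:B_E\to H$ be uniformly continuous, and let $\delta>0$. There are a map $M:B_E\to H$ and a bounded convex function $h:B_E\to\mathbb R$ such that*
$$\|Mx-\psi x\|\le\delta,\qquad\|Mx-My\|^2\le[h](x,y),\qquad x,y\in B_E.$$

*Proof.* The map $\psi$ is bounded, so we may assume that it takes values in $B_H$. Let $\mathcal K$ be the set of all maps $B_E\to B_H$, with the topology of pointwise weak convergence. It is compact and convex.

In this proof, a martingale $X=(X_0,\dots,X_m)$ has finitely many values, all in $B_E$, and $\pi$ is a finitely supported probability measure on $B_E$. Define
$$V_X(M)=\mathbb E\sum_{k=1}^m\|M(X_k)-M(X_{k-1})\|^2,\qquad W_\pi(M)=\int\|M-\psi\|\,d\pi.$$
Choose $K_0>0$ such that
$$\|\psi x-\psi y\|\le\frac\delta8+K_0\|x-y\|^p,\qquad x,y\in B_E, \tag{3.6}$$
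and put $\Lambda=16K_0/(\tau\delta)$.

**Step 1.** *For every $X$ and $\pi$ there is $M\in\mathcal K$ with $V_X(M)\le\Lambda/2$ and $W_\pi(M)\le\delta/2$.*

Let $D\subset B_E$ be a finite set containing the values of $X$ and the support of $\pi$. Replace $\pi$ by its average with the uniform probability on $D$. It is then enough to obtain $W_\pi(M)\le\delta/4$ for this new, strictly positive measure.

Close the trajectories of the martingale by putting
$$w(x,y)=\sum_{k=1}^m\mathbb P(X_{k-1}=x,\,X_k=y)+\mathbb P(X_m=x,\,X_0=y).$$
Then $\sum_yw(x,y)=\sum_yw(y,x)$ for each $x\in D$. Hence
$$L\phi(x)=\frac1{\pi(x)}\sum_yw(x,y)\big(\phi(y)-\phi(x)\big)$$
generates a Markov chain on $D$ with invariant measure $\pi$. The matrix
$$P=(I-\Lambda^{-1}L)^{-1}=\int_0^\infty e^{-t}e^{tL/\Lambda}\,dt$$
is stochastic and preserves $\pi$. Set $M=P\psi$ on $D$ and $M=\psi$ elsewhere. Then $M\in\mathcal K$, and $LM=\Lambda(M-\psi)$ on $D$. Since the row and column sums of $w$ agree,
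$$V_X(M)\le\sum_{x,y}w(x,y)\|Mx-My\|^2=-2\int\langle M,LM\rangle\,d\pi=2\Lambda\int\langle M,\psi-M\rangle\,d\pi\le\frac\Lambda2.$$

Let $\iota:D\to E$ be the inclusion. The martingale increments contribute nothing to $L\iota$, so
$$\pi(x)L\iota(x)=\mathbb E\big[(X_0-X_m)\mathbf 1_{\{X_m=x\}}\big].$$
Thus $\int\|L\iota\|\,d\pi\le2$, whatever the length of the martingale. As $P\iota-\iota=\Lambda^{-1}PL\iota$, we get $\int\|P\iota-\iota\|\,d\pi\le2/\Lambda$. By (2.1) and the invariance of $\pi$,
$$\begin{aligned}\tau\sum_{x,y}\pi(x)P(x,y)\|x-y\|^p&\le\sum_{x,y}\pi(x)P(x,y)\Delta_p(x,y)\\&=\sum_x\pi(x)\langle Jx,x-P\iota(x)\rangle\le\frac2\Lambda.\end{aligned}$$
Now (3.6) gives $W_\pi(M)\le\delta/8+2K_0/(\tau\Lambda)=\delta/4$.

**Step 2.** The functions $\Lambda^{-1}V_X+\delta^{-1}W_\pi$ are convex and lower semicontinuous on $\mathcal K$. They form a convex set. Indeed, measures can be mixed, and two martingales can be extended by constant steps to the same length and then chosen at random at time zero. By Step 1 and Lemma 2.5, a single $M\in\mathcal K$ makes all these functions at most $1$. Hence $V_X(M)\le\Lambda$ for every martingale. Taking Dirac measures for $\pi$ gives $\|M-\psi\|\le\delta$ everywhere.

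**Step 3.** Define
$$h(x)=-2\sup\{V_X(M):X_0\equiv x\}\in[-2\Lambda,0].$$
Let $z=\lambda x+(1-\lambda)y$ with $0<\lambda<1$. A martingale can start at $z$, jump to $x$ or $y$ with probabilities $\lambda$ and $1-\lambda$, and then follow any martingale starting there. Taking suprema gives
$$\lambda h(x)+(1-\lambda)h(y)-h(z)\ge2\lambda\|Mx-Mz\|^2+2(1-\lambda)\|My-Mz\|^2.$$
So $h$ is convex. With $\lambda=\frac12$ we obtain
$$[h](x,y)\ge2\|Mx-Mz\|^2+2\|My-Mz\|^2\ge\|Mx-My\|^2.\qquad\square$$

**Theorem 3.4.** *Let $E$ be $p$-uniformly convex and uniformly smooth, with $\dim E\ge2$. The following are equivalent.*

*(i) The sphere $S_E$ embeds uniformly into a Hilbert space.*

*(ii) For every $\eta>0$ there is a norm $|\cdot|$ with $\|\cdot\|\le|\cdot|\le(1+\eta)\|\cdot\|$ which is $p$-uniformly convex, has modulus of smoothness at most $K_\eta\,\rho_E$, and has a Mazur map.*

*Proof.* Radial projection is a bi-Lipschitz map between the spheres of equivalent norms. Hence (ii) implies (i).

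Conversely, let $\psi_0$ be a uniform embedding of $S_E$ into a Hilbert space. Then $\psi(x)=\|x\|(1,\psi_0(x/\|x\|))$, with $\psi(0)=0$, is a uniform embedding of $2B_E$ into a Hilbert space $H$. After a dilation, Lemma 3.3 applies on $2B_E$. For each $j\ge1$, a sufficiently close approximation of $\psi$ gives a bounded map $M_j$ and a bounded convex function $h_j$ on $2B_E$, and a number $c_j>0$, such that
$$\|M_jx-M_jy\|^2\le[h_j](x,y),\qquad\|M_jx-M_jy\|\ge c_j\ \text{ if }\ \|x-y\|\ge2^{-j}. \tag{3.7}$$

**Step 1: smoothing.** For $x\in E$ put
$$\tilde h_j(x)=\min_{z\in B_E}\{h_j(z)+K_j\|x-z\|^p\},$$
and let $P_jx$ be a minimizer. One exists because $E$ is reflexive and $h_j$ is convex and continuous on $B_E$. As $h_j$ is bounded, we can take $K_j$ so large that $\|x-P_jx\|\le2^{-j}$ on $B_E$.

The function $\tilde h_j$ is convex and bounded on bounded sets. Use $(P_jx+P_jy)/2$ as a competitor at $(x+y)/2$. This gives
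$$[\tilde h_j](x,y)\ge[h_j](P_jx,P_jy)\ge\|M_jP_jx-M_jP_jy\|^2. \tag{3.8}$$
Using $P_jx$ as a competitor at $x\pm d$, and then (2.5), gives
$$[\tilde h_j](x+d,x-d)\le KK_j\,\rho_E(\|d\|),\qquad x,d\in B_E. \tag{3.9}$$

**Step 2: the norm.** Set
$$\Psi(x)=\|x\|^p+\sum_{j\ge1}\omega_j\big(\tilde h_j(x)+\tilde h_j(-x)-2\tilde h_j(0)\big).$$
The terms of the series are nonnegative. Choose $\omega_j>0$ so small that
$$\sum_j\omega_j\big(K_j+\sup|h_j|+\sup\|M_j\|^2\big)<\infty$$
and the series is at most $1-(1+\eta)^{-p}$ on $B_E$. Then $\Psi$ is even, convex and bounded on bounded sets, and $\Psi(0)=0$. The set $\{\Psi\le1\}$ lies between $(1+\eta)^{-1}B_E$ and $B_E$. Let $|\cdot|$ be the norm with this unit ball, and let $L_0$ be a Lipschitz constant of $\Psi$ on $2B_E$.

**Step 3: convexity and the Mazur map.** Let $|x|=|y|=1$, and write $(x+y)/2=\lambda z$ with $|z|=1$ and $0\le\lambda\le1$. Then
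$$[\Psi](x,y)=2\big(\Psi(z)-\Psi(\lambda z)\big)\le2L_0(1-\lambda)=L_0\big(2-|x+y|\big).$$
Together with (3.8), this yields
$$L_0\big(2-|x+y|\big)\ge c\|x-y\|^p+\sum_j\omega_j\|M_jP_jx-M_jP_jy\|^2.$$
So $|\cdot|$ is $p$-uniformly convex, and the map
$$Mx=L_0^{-1/2}\big(\omega_j^{1/2}M_jP_jx\big)_{j\ge1}\in\ell_2(H)$$
satisfies (2.7) for this norm. If $\|x-y\|\ge3\cdot2^{-j}$, then $\|P_jx-P_jy\|\ge2^{-j}$, and (3.7) gives $\|Mx-My\|\ge c_j(\omega_j/L_0)^{1/2}$. Thus $M$ is a Mazur map.

**Step 4: smoothness.** By (2.5) and (3.9),
$$[\Psi](x+d,x-d)\le K\rho_E(\|d\|),\qquad x,d\in B_E. \tag{3.10}$$
Let $|x|=1$, and let $\xi$ be a subgradient of $\Psi$ at $x$. Then $\|\xi\|\le L_0$ and $\langle\xi,x\rangle\ge1$. For small $d$, put $\lambda=\langle\xi,d\rangle/\langle\xi,x\rangle$ and write
$$x+d=(1+\lambda)(x+d'),\qquad\langle\xi,d'\rangle=0,\qquad\|d'\|\le K\|d\|.$$
Both values $\Psi(x\pm d')$ are at least $1$, so (3.10) gives $\Psi(x+d')\le1+K\rho_E(\|d\|)$. By convexity, $|z|\le\Psi(z)$ whenever $\Psi(z)\ge1$. Hence
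$$|x+d|\le1+\lambda+K\rho_E(\|d\|).$$
Adding the same inequality for $-d$ proves the required bound for small arguments. For larger arguments it follows from the general bounds $\sqrt{1+t^2}-1\le\rho(t)\le t$. □

**Corollary 3.5.** *Let $\dim E\ge2$. Suppose that $E=L_p(\mu)$ with its usual norm, or that $S_E$ embeds uniformly into a Hilbert space and $E$ carries a norm given by Theorem 3.4. Take $J$, $\Delta_p$ and the resolvents with respect to this norm.*

*(a) For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for every $N$, all resolvents $R_1,\dots,R_N$ with a common solution $z\in B_E$, and all $x\in B_E$,*
$$\|x-R_N\cdots R_1x\|\ge\varepsilon\quad\Longrightarrow\quad\Delta_p(R_N\cdots R_1x,z)\le\Delta_p(x,z)-\frac{c_\varepsilon}N.$$

*(b) Under (2.6), $n_\varepsilon(N)\asymp N$ for $E_1=E_2=E$ and $0<\varepsilon<1$.*

*Proof.* The norm has chain type $2$ by Lemma 2.4(b). Part (a) follows by summing (2.4), which also keeps the chain in a fixed ball. Part (b) follows from Theorem 3.1. □

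**Corollary 3.6.** *Let $E$ be $p$-uniformly convex and $s$-uniformly smooth, with $\dim E\ge2$, and let $S_E$ embed uniformly into a Hilbert space. Let $0<\varepsilon<1$. There is an equivalent $p$-uniformly convex and $s$-uniformly smooth norm for which $n_\varepsilon(N)\asymp N^{r-1}$, with $E_1=E_2=E$ and parameters as in (2.6), if and only if*
$$2\le r\le\min\{p,s'\}.$$

*Proof.* Necessity follows from Lemma 2.4 and Theorem 3.1. The case $r=2$ is Corollary 3.5.

For $r>2$, take a closed subspace $E_0$ of codimension two. Give it a norm from Theorem 3.4, or leave it unchanged if $\dim E_0\le1$. The $\ell_p$-sum $Z_r\oplus_pE_0$ is isomorphic to $E$, and the functions $f$ and $\Delta_p$ are additive on it. So the sum has chain type $r$, and on its unit ball
$$[f](x,y)\ge c\|x-y\|^p,\qquad[f](x+d,x-d)\le K\|d\|^s.$$
As in Steps 3 and 4 above, it is $p$-uniformly convex and $s$-uniformly smooth. It contains the chains of Theorem 3.2, so Theorem 3.1 completes the proof. □

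The uniform structure of the ball also restricts the chain type of every equivalent norm. The next argument is modelled on metric cotype [11].

**Proposition 3.7.** *If $E$ has chain type $r$ and $\ell_\sigma$, $1\le\sigma<\infty$, embeds uniformly into $B_E$, then $\sigma\le r$.*

*Proof.* Let $\psi$ be the embedding. Choose $\varepsilon>0$ and $K_0$ such that $\|\psi x-\psi y\|\ge3\varepsilon$ when $\|x-y\|=1$, and $\|\psi x-\psi y\|\le\varepsilon/2+K_0\|x-y\|^\sigma$ for all $x,y$. For $k\in\mathbb Z^n$ put $\psi_N(k)=\psi(k/N)$, and define
$$L\phi(k)=\tfrac12\sum_{j,\pm}\big(\phi(k\pm e_j)-\phi(k)\big),\qquad U=(I-L)^{-1}\psi_N.$$
Then $U(k)=\mathbb E\,\psi_N(k+Z)$, where $Z$ is the random walk generated by $L$, stopped at an independent exponential time of mean one. The law of each coordinate of $Z$ does not depend on $n$, so $\mathbb E\|Z\|_\sigma^\sigma\le Kn$. With $n=\lfloor cN^\sigma\rfloor$ and $c$ small, it follows that $\|LU\|=\|U-\psi_N\|\le\varepsilon$ everywhere.

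Each chain $U(k),U(k\pm e_j),\dots,U(k\pm Ne_j)$ therefore has cost at least $\kappa_N(\varepsilon)$. Let $\mathfrak m$ be a translation invariant mean on $\mathbb Z^n$. Then
$$\frac nN\,\kappa_N(\varepsilon)\le\tfrac12\sum_{j,\pm}\mathfrak m\,\Delta_p\big(U(\cdot),U(\cdot\pm e_j)\big)=-\mathfrak m\langle JU,LU\rangle\le\varepsilon.$$
Thus $n=O(N^r)$, and so $\sigma\le r$. □

**Remark 3.8.** We do not know whether every $p$-uniformly convex and uniformly smooth space has an equivalent norm of the same kind with chain type $2$. By Proposition 3.7, a positive answer would exclude uniform embeddings of $\ell_\sigma$, $\sigm a>2$, into the unit balls of all such spaces. We also note that the norm in Theorem 3.4 is obtained nonconstructively, and that we have not optimized the dependence on $\varepsilon$.

## 4. Numerical Example

The following values come from the formulas above, without simulation.

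**Example 4.1.** Let $p=2$ and $\alpha_n=1/(n+2)$. In the proof of Theorem 3.1(b), take $N$ equally spaced rays in the Euclidean plane, with $N$ large and even. Then (3.1) gives
$$\theta=\cos^N\frac{2\pi}N,\qquad\operatorname{res}_n=\frac{1-\theta^{n+1}}{(n+1)(1-\theta)}.$$
Since $1-\theta\sim2\pi^2/N$, the first index with residual at most $\frac12$ is asymptotic to $yN/(2\pi^2)\approx0.081N$. Here $y\approx1.594$ is the positive root of $1-e^{-y}=y/2$.

**Example 4.2.** Let $p=r=4$. Condition (3.2) holds with $b=3$, because $\frac28+\frac4{26}<\frac12$. In $Z_4$, a family of $12\cdot3^k$ rays forces at least $c\,27^k$ iterations before the residual falls to $\frac12$. In the plane with the $\ell_4$-norm, every normalized problem of that size needs only $O(3^k)$ iterations. By Corollary 3.5, the bound $O(3^k)$ also holds for suitable norms arbitrarily close to that of $Z_4$.
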